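# A threshold at n/2 equivalence queries for deterministic learning of ordered binary decision diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakamura's algorithm learns an ordered binary decision diagram (OBDD) with $n$ nodes over $m$ variables in a given ordering, using $n$ equivalence queries and $2n(\lceil\log_2 m\rceil+3n)$ membership queries. We determine how many of these equivalence queries can be saved. We give a deterministic polynomial-time algorithm that needs only $\lceil n/2\rceil$ equivalence queries and $4n^2+(n-2)\lceil\log_2 m\rceil$ membership queries. For large $n$ and $m\ge n^2$, we prove that the least number of equivalence queries with which a deterministic learner can keep Nakamura's membership bound is

$$\frac n2-\Theta\Big(\sqrt n+\frac{n}{\sqrt{\log m}}\Big).$$

For the same $n$ and $m$, with $\alpha n$ equivalence queries and $\alpha$ fixed, the optimal deterministic number of membership queries is $\Theta(n^2+n\log m)$ if $1/2\le\alpha<1$, and $\Theta(n^2\log m)$ if $0<\alpha<1/2$. The lower bounds allow arbitrary hypotheses and unlimited computation. A randomized learner, in contrast, achieves $O(n^2+n\log m)$ with high probability for every fixed $\alpha>0$.

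*Keywords:* Ordered binary decision diagram; Query learning; Lower bound; Query trade-off; Universal set

## 1. Introduction

An OBDD differs from a deterministic finite automaton (DFA) in that an edge may skip any number of variables. The number $m$ of variables can therefore be much larger than the number $n$ of nodes. Gavaldà and Guijarro [7] adapted DFA learning [1,13] to OBDDs with a given ordering, using $O(mn(\log m+n))$ membership queries. Nakamura [11] removed the factor $m$: his algorithm asks at most $n$ equivalence queries and $2n(\lceil\log m\rceil+3n)$ membership queries. His later algorithm for multi-terminal diagrams [12] lowers the second bound to $2n(\lceil\log m\rceil+2n)$. For zero-suppressed diagrams, Mizumoto et al. [10] obtain $n(\lfloor\log m\rfloor+4n)$. Both keep the bound of $n$ equivalence queries.

In these last three bounds, $\log m$ multiplies $n$ but not $n^2$. We show that a deterministic learner can keep this form down to about $n/2$ equivalence queries, and no further. Let $M(n,m,E)$ be the least worst-case number of membership queries of a deterministic learner that asks at most $E$ equivalence queries. Our results are as follows.

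1. A polynomial-time algorithm uses $\lceil n/2\rceil$ equivalence queries and $4n^2+(n-2)\lceil\log m\rceil$ membership queries (Theorem 7). For fixed $n$ and $E$ and $m\to\infty$, the coefficient $n-2$ cannot be lowered (Theorem 2).

2. For large $n$ and $m\ge n^2$, the least $E$ for which $M(n,m,E)$ is within the bound of [11] is $n/2-\Theta(\sqrt n+n/\sqrt{\log m})$ (Theorem 8).

3. For fixed $\beta>0$, large $n$, $m\ge n^2$ and $\beta n\le E\le(1-\beta)n$,
$$M(n,m,E)=\Theta\big(n^2+(n+d^2)\log m\big),\qquad d=\max\{0,\,n/2-E\}.$$
For smaller $E$, we determine $M$ within a factor $O((n/(E+1))^3)$ (Theorem 9).

4. For every fixed $\beta>0$ and large $n$, a randomized learner uses at most $\beta n$ equivalence queries and $O(n^2+n\log m)$ membership queries, with probability $1-2^{-\Omega(n)}$ (Theorem 10).

The closest earlier work concerns automata. Balcázar et al. [2] traded equivalence queries for membership queries in DFA learning and proved lower bounds. Kruger et al. [9] improved the lower bound on the combined number of queries and studied bounded look-ahead. Bshouty et al. [3] studied the minimum number of equivalence queries for several classes. The case $k=1$ of our Theorem 1 is an OBDD counterpart of the automata lower bounds. The product $n^2\log m$ and the threshold come from skipped variables and, to our knowledge, are new.

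Our algorithm borrows twin tests from [11] and binary search on counterexamples from Rivest and Schapire [13]. Testing a hypothesis against all machines with a few extra states goes back to Vasilevskii [14] and Chow [5]. Universal sets were used to find relevant variables by Damaschke [6]. The new ingredient is Lemma 5, which shows that $k$ extra nodes in an OBDD cause a disagreement on a whole subcube of codimension at most $k$, inside one of $O(n^2)$ reusable contexts.

Section 2 fixes notation and Section 3 gives the lower bounds. Sections 4 and 5 describe the data structure and the algorithm, which Section 6 analyzes. Section 7 treats randomized learners, and Section 8 concludes.

## 2. Preliminaries

Logarithms are to base 2, the ordering is $x_1<\dots<x_m$, and assignments are strings in $\{0,1\}^m$. The empty string is $\lambda$. For a nonempty string $r$, its *twin* $\dot r$ is $r$ with the first bit flipped.

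For a function $g$ and a string $a$ with $|a|\le m$, let $g_a(y)=g(ay)$. Call $a$ a *node string* of $g$ if $|a|=m$ or $g_a$ depends on $x_{|a|+1}$. We use the standard description of reduced OBDDs [4,15]: the nodes of the reduced OBDD of $g$, including sinks, correspond bijectively to the distinct pairs $(|a|,g_a)$ with $a$ a node string. Their number is $\mathrm{size}(g)$, and no OBDD for $g$ in this ordering is smaller.

The target is a function $f$ with $\mathrm{size}(f)\le n$, where $n\ge3$. It has at most $n-2$ internal nodes. A *membership query* returns $f(y)$ for a chosen $y$. An *equivalence query* with hypothesis $h$ returns YES if $h=f$, and otherwise an arbitrary $e$ with $h(e)\ne f(e)$.

In the definition of $M(n,m,E)$, the learner knows $n$ and $m$, may use any boolean functions as hypotheses, and need not confirm its output by a query. Our algorithms use only OBDDs with at most $n$ nodes as hypotheses. Their query counts include the final YES unless stated otherwise.

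For $1\le k\le m$, a set $U\subseteq\{0,1\}^m$ is *$k$-universal* if every conjunction of $k$ literals on distinct variables is satisfied by some member of $U$. Let $u(m,k)$ be the least size of such a set. Then $u(m,1)=2$, and for $k\ge2$ we have the classical bounds (cf. [8])

$$2^{k-2}\log(m-k+2)\le u(m,k)\le\lceil k2^k\ln(2m)\rceil. \tag{1}$$

For the left inequality, the strings with any given first $k-2$ bits must separate every two of the other positions. The right inequality is a union bound for random strings. For fixed $k$, the method of conditional expectations constructs such a set in polynomial time.

We fix $k$-universal sets $U_k$ containing $0^m$.

- $U_1=\{0^m,1^m\}$.
- $U_2$ consists of $U_1$, the $\lceil\log m\rceil$ strings listing one binary digit of each of $0,\dots,m-1$, and their complements.
- For $k\ge3$, $U_k$ meets the upper bound in (1) and is translated to contain $0^m$.

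## 3. Lower bounds

### 3.1. Look-ahead and skipped variables

A learner can save equivalence queries by first ruling out, with membership queries, all targets having at most $k$ more nodes than its hypothesis. In a DFA, a path through $k$ extra states reads $k$ consecutive symbols, so there are only $2^k$ continuations to try.

In an OBDD, the extra nodes may test any variables. A single literal is satisfied by $0^m$ or $1^m$. Satisfying every conjunction $x_i\wedge\neg x_j$, however, takes at least $\log m$ strings. The next theorem shows that an adversary can charge this price in quadratically many places while giving away only two nodes per equivalence query.

### 3.2. Two adversaries

**Theorem 1.** *Let $k\ge1$, $E\ge0$ and $\rho=2^\ell$, with $\ell\ge0$, satisfy $k(E+1)+3\rho-1\le n$. If $m\ge n^2$, then*

$$M(n,m,E)\ge\begin{cases}2\rho^2-E&\text{for }k=1,\\ 2^{k-3}\rho^2\log m-E&\text{for }k\ge2.\end{cases}$$

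**Proof.** Put $b=\lfloor(m-2\ell)/(E+1)\rfloor$. Since $2\ell+k(E+1)\le n$ and $E+1\le n$,

$$b-k+2\ge\frac{m-n}{n}+1\ge\sqrt m.$$

In particular $b\ge k$. By (1) and $u(b,1)=2$, it suffices to prove $M(n,m,E)\ge\rho^2u(b,k)-E$.

*The targets.* Divide the variables, in order, into a row address of $\ell$ bits, $E+1$ blocks of $b$ bits, a column address of $\ell$ bits, and unused variables. A *rule* for block $i$ consists of a row, a column, and a conjunction $C_i$ of $k$ literals on distinct variables of that block. The rule *fires* on an assignment that has its row address and satisfies $C_i$.

Given rules for blocks $1,\dots,j$, let $f_j$ be 1 exactly when some rule fires and the column address equals the column of the first rule that fires. In particular, $f_0=0$.

An OBDD for $f_j$ reads the row address with a tree of $\rho-1$ nodes. It then tests the conjunctions of that row in order, with $k$ nodes each. A failed literal leads to the next conjunction of the row, or to the 0-sink if there is none. A satisfied conjunction leads to a test for its column. The column tests share one node for each nonempty string of length at most $\ell$, hence $2\rho-2$ nodes in all. Including the sinks,

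$$\mathrm{size}(f_j)\le kj+3\rho-1\le n\qquad(j\le E+1).$$

The functions $f_j$ and $f_{j+1}$ differ exactly where rule $j+1$ is the first to fire and the column address is its column. Such assignments exist because the blocks are disjoint.

*Extension step.* Let $j\le E$, and let $X$ be a set of fewer than $\rho^2u(b,k)$ assignments. Some pair of a row and a column occurs in fewer than $u(b,k)$ members of $X$. The restrictions of these members to block $j+1$ are not $k$-universal, so some conjunction $C_{j+1}$ is false on all of them. Take this row, column and conjunction as rule $j+1$. Then $f_{j+1}\ne f_j$, but the two functions agree on $X$.

*The adversary.* Suppose a learner always succeeds with $Q$ membership queries and $E$ equivalence queries, where $Q+E<\rho^2u(b,k)$. The adversary holds a function $f_j$, initially $f_0$, and answers membership queries according to it. Let $X$ be the set of all queried assignments and counterexamples so far.

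On an equivalence query $h$, the adversary applies the extension step and returns an assignment $e$ with $f_j(e)\ne f_{j+1}(e)$. If $h(e)\ne f_j(e)$, it keeps $f_j$ and discards the new rule. Otherwise it moves to $f_{j+1}$.

The function held is always a legal target consistent with every answer, so the learner stops within its query bounds. At that time $j\le E$ and $|X|\le Q+E$. One more extension step gives a second legal target consistent with every answer. The learner's output is wrong for one of the two. □

We record the case $k=2$. Suppose $d=n/2-E\ge2$, and let $\rho$ be the largest power of two not exceeding $(2d-1)/3$. Then $\rho\ge d/4$, so for $m\ge n^2$,

$$M(n,m,E)\ge\frac{d^2\log m}{32}-E. \tag{2}$$

The second bound accounts for the cost of locating the relevant variables.

**Theorem 2.** *For $m\ge n$,*

$$M(n,m,E)\ge(n-2)\Big(\log\Big\lfloor\frac m{n-2}\Big\rfloor-1\Big)-(E+1)\log3.$$

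**Proof.** See Appendix A. □

## 4. Data structure

### 4.1. Tables and hypotheses

The learner keeps a set $P$ of access strings and a set $W$ of suffixes. The set $W$ contains $\lambda$ and the twin of each of its nonempty members.

The *$g$-row* of a string $a$ consists of the length $|a|$ and the values $g(ar)$ for all $r\in W$ with $|r|=m-|a|$. The row is *visible* if $|a|=m$, or if $g(ar)\ne g(a\dot r)$ for one of these $r$. A string with a visible $g$-row is a node string of $g$.

We call $(P,W)$ a *table* if the members of $P$ have visible and pairwise different $f$-rows. They then represent different nodes of $f$, so $|P|\le n$. Enlarging $W$ preserves this property.

A *stem* is either $\lambda$ or a string $pb$ with $p\in P$, $|p|<m$ and $b\in\{0,1\}$. For a stem $s$, let $\mathrm{next}(s)$ be the shortest string $s0^j$, $j\ge0$, with a visible $f$-row. The table is *closed* if, for every stem $s$, some member $[s]$ of $P$ has the same $f$-row as $\mathrm{next}(s)$. To close a table, repeatedly add to $P$ a string $\mathrm{next}(s)$ whose row is missing.

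A closed table defines an OBDD with node set $P$ and root $[\lambda]$. A node $p$ with $|p|<m$ tests $x_{|p|+1}$, and its $b$-edge leads to $[pb]$. A node $p$ with $|p|=m$ is a sink labeled $f(p)$. The function $h$ computed by this diagram is the *hypothesis* of the table. It satisfies $\mathrm{size}(h)\le|P|$.

**Lemma 3.** *Let $h$ be the hypothesis of a closed table, and let $h(e)\ne f(e)$. With at most $\lceil\log m\rceil$ membership queries, one can find a string $a=s0^j$, where $s$ is a stem and $|a|<m$, and a string $r$ of length $m-|a|$, such that $a\notin P$ and $(P\cup\{a\},W\cup\{r,\dot r\})$ is a table.*

**Proof.** Define strings $a_i$ of length $i$, starting with $a_0=\lambda$.

- If the $f$-row of $a_i$ is not visible, put $a_{i+1}=a_i0$.
- If it is visible, let $p\in P$ have the same row, and put $a_{i+1}=pe_{i+1}$.

By induction, each $a_i$ has the form $s0^j$ and is a prefix of $\mathrm{next}(s)$ for a stem $s$. Closedness therefore supplies $p$ in the second case. The strings $p$ so obtained are the internal nodes visited by $e$ in the diagram, and the sink reached has the row of $a_m$. Thus $f(a_m)=h(e)$.

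Let $y_i=a_ie_{i+1}\cdots e_m$. The values $f(y_0)=f(e)$ and $f(y_m)=h(e)$ are known and different. Binary search finds $i<m$ with $f(y_i)\ne f(y_{i+1})$. Put $a=a_i$ and $r=e_{i+1}\cdots e_m$.

If the old row of $a$ is not visible, it differs from every old row of $P$. In this case $y_{i+1}=a\dot r$, so the new row of $a$ is visible.

If the old row of $a$ is visible, it equals that of exactly one $p\in P$. In this case $y_{i+1}=pr$, so $r$ separates $a$ from $p$. □

We call the update in Lemma 3 a *refinement*. All our tables arise from $(\emptyset,\{\lambda\})$ by closing and refining. Each refinement adds a new internal node of $f$, so there are at most $n-2$ refinements.

### 4.2. Contexts

A *context* is a pair $(s,r)$ of a stem $s$ and a suffix $r\in W$ with $|s|+|r|\le m$. For $z\in\{0,1\}^m$, let $z[s,r]$ be $z$ with its beginning overwritten by $s$ and its end by $r$.

Every member of $P$ has the form $s0^j$ for a stem $s$. Hence the values $f(0^m[s,r])$, over all contexts, give every row needed to close the table. A context remains a context as the table grows.

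**Lemma 4.** *A closed table obtained by closing and refining has at most $2|P|^2$ contexts.*

**Proof.** Let $t$ be the number of members of $P$ shorter than $m$. A closed table has a sink, so $t+1\le|P|$. The suffix $\lambda$ lies in at most $2t+1$ contexts.

Each twin pair in $W$ was added together with its own string $q\in P$, and its members have length $m-|q|>0$. They form contexts only with $\lambda$ and with stems $pb$ such that $|p|<|q|$. The twin pairs therefore contribute at most $2\big(t+2\binom t2\big)=2t^2$ contexts. The total is at most $2t^2+2t+1\le2|P|^2$. □

The next lemma shows that these contexts suffice to detect a few extra nodes, wherever their variables lie.

**Lemma 5.** *Let $(P,W)$ be a table. Let $g\ne h$ be functions whose rows on $P$ equal those of $f$, with $\mathrm{size}(h)\le|P|$ and $\mathrm{size}(g)\le|P|+k$. Then there are a context $(s,r)$, an assignment $e$, and a set $I$ of at most $k$ positions such that*

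$$g(z[s,r])\ne h(z[s,r])$$

*for every $z$ that agrees with $e$ on $I$.*

**Proof.** The members of $P$ represent $|P|$ different nodes in each of $g$ and $h$. They therefore represent all nodes of $h$, and all but at most $k$ nodes of $g$. Call the remaining nodes of $g$ *extra*.

If $g_p\ne h_p$ for some $p\in P$, take a longest such $p$. Its rows under $g$ and $h$ agree, so $|p|<m$. Choose a bit $b$ with $g_{pb}\ne h_{pb}$ and put $s=pb$. If there is no such $p$, put $s=\lambda$. In both cases $g_s\ne h_s$, and

$$g_q=h_q\quad\text{for all }q\in P\text{ with }|q|\ge|s|. \tag{3}$$

Choose an assignment $e$ extending $s$ with $g(e)\ne h(e)$. Let $a$ be the shortest prefix of $e$ with $|a|\ge|s|$ whose $g$-row and $h$-row differ. It exists because $e$ itself qualifies. Choose $r\in W$ with $g(ar)\ne h(ar)$. Then $(s,r)$ is a context.

Let $c$ be a prefix of $e$ with $|s|\le|c|<|a|$, so that its two rows agree. We make two observations.

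(i) *If $c$ is a node string of $h$, it is a node string of $g$.* Indeed, $h_c=h_q$ for some $q\in P$ of the same length, so the common row of $c$ is visible.

(ii) *If $c$ is a node string of $g$, its node is extra.* Suppose instead that $g_c=g_q$ for some $q\in P$ of the same length. Then the $h$-row of $c$ is the visible row of $q$. All nodes of $h$ are represented in $P$ and have different rows, so $h_c=h_q$. By (3), $h_c=g_c$, contradicting $g(e)\ne h(e)$.

Let $I$ consist of the positions $|c|+1$ for those prefixes $c$ in this range that are node strings of $g$. Their lengths differ, so (ii) gives $|I|\le k$. For every other $c$ in the range, (i) shows that neither $g_c$ nor $h_c$ depends on $x_{|c|+1}$.

Now let $z$ agree with $e$ on $I$. By induction on $j=|s|,\dots,|a|$, the length-$j$ prefixes of $z[s,r]$ and $e$ induce the same subfunction of $g$, and the same subfunction of $h$. Indeed, at each step either the next bits agree or both subfunctions ignore that bit. Consequently,

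$$g(z[s,r])=g(ar)\ne h(ar)=h(z[s,r]).\qquad\square$$

## 5. Algorithm

Algorithm Lookahead-OBDD is given in Fig. 1. Its parameter is a *strength* $k\ge1$, which may depend on the current value of $|P|$. It stores all values of $f$ obtained from membership queries or counterexamples, and never repeats a membership query.

```
Algorithm Lookahead-OBDD

1  P := ∅,  W := {λ}.
2  Close the table, querying 0^m[s,r] for every context (s,r).
   Let h be its hypothesis.
3  If h contradicts a stored value f(e), refine with e and go to 2.
4  Query z[s,r] for every context (s,r) and every z in U_k.
   If h is wrong on one of these strings, refine with it and go to 2.
5  Ask an equivalence query for h.
   If the answer is YES, output the reduced OBDD of h and stop.
   Otherwise refine with the counterexample and go to 2.
```

Fig. 1. Learning with look-ahead of strength $k$.

The test strings of a context do not depend on $h$. Their answers are therefore reused for all later hypotheses.

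## 6. Correctness and efficiency

### 6.1. Query counts

Every return to Step 2 follows a refinement, so there are at most $n-2$ returns. The algorithm thus terminates, and it does so only after a YES.

**Lemma 6.** *Suppose $h$ is submitted in Step 5 with access set $P$, after tests of strength $k$. If the next submitted hypothesis $h'$ has access set $P'$, then $|P'|\ge|P|+k+1$.*

**Proof.** Let $(P,W)$ be the table of $h$. By Steps 3 and 4, both $h$ and $h'$ agree with every value stored before $h$ was submitted. These values include the rows of $P$, and $f(z[s,r])$ for every context of $(P,W)$ and every $z\in U_k$. Also $h'\ne h$, since $h'$ is correct on the counterexample to $h$.

If $|P'|\le|P|+k$, Lemma 5 applies with $g=h'$. Some $z\in U_k$ agrees with the resulting $e$ on $I$. Then $h$ and $h'$ differ on $z[s,r]$, where both equal $f$. This is a contradiction. □

**Theorem 7.** *Lookahead-OBDD learns every target with at most $n$ nodes, using hypotheses with at most $n$ nodes. For bounded strength, it runs in time polynomial in $n$ and $m$.*

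*(a) With a constant strength $k\le m$, it asks at most $\lceil n/(k+1)\rceil$ equivalence queries and $2n^2|U_k|+(n-2)\lceil\log m\rceil$ membership queries. For $k=1$, these bounds are $\lceil n/2\rceil$ and $4n^2+(n-2)\lceil\log m\rceil$.*

*(b) Let $m\ge2$ and $1\le D\le n$. With strength 2 while $|P|\le D$ and strength 1 afterwards, it asks at most $n/2-D/6+2/3$ equivalence queries and $4n^2+(n-2+4D^2)\lceil\log m\rceil$ membership queries.*

**Proof.** (a) At each equivalence query, $1\le|P|\le n$. By Lemma 6, there are at most $1+\lfloor(n-1)/(k+1)\rfloor=\lceil n/(k+1)\rceil$ such queries.

By Lemma 4, at most $2n^2$ contexts ever occur. Since $0^m\in U_k$, each costs at most $|U_k|$ membership queries in Steps 2 and 4 together. The refinements cost at most $(n-2)\lceil\log m\rceil$ more.

(b) Put $\varphi(x)=x/2-\min\{x,D\}/6$. Its slope is $1/3$ below $D$ and $1/2$ above $D$. By Lemma 6, $\varphi(|P|)$ grows by at least 1 between successive equivalence queries. Their number is therefore at most

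$$1+\varphi(n)-\varphi(1)=n/2-D/6+2/3.$$

At most $2D^2$ contexts are tested with $U_2$. Each costs at most $2\lceil\log m\rceil$ queries beyond those for $U_1$.

For bounded strength, each of the at most $n-1$ iterations handles polynomially many strings of length at most $m$, which gives the time bound. □

Theorems 2 and 7(a) imply that, for fixed $n$ and fixed $E\ge\lceil n/2\rceil$,

$$\lim_{m\to\infty}\frac{M(n,m,E)}{\log m}=n-2.$$

### 6.2. Optimality

Let $E^*(n,m)$ be the least $E$ such that $M(n,m,E)\le2n(\lceil\log m\rceil+3n)$.

**Theorem 8.** *For all sufficiently large $n$ and all $m\ge n^2$,*

$$E^*(n,m)=\frac n2-\Theta\Big(\sqrt n+\frac n{\sqrt{\log m}}\Big),$$

*with absolute implied constants.*

**Proof.** Put $L=\lceil\log m\rceil$ and $d=n/2-E^*(n,m)$. Apply Theorem 7(b) with

$$D=\Big\lfloor\tfrac12\sqrt{n+2n^2/L}\Big\rfloor,$$

which lies between 1 and $n$. The number of membership queries is at most $4n^2+nL+(nL+2n^2)=2n(L+3n)$. Hence

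$$d\ge D/6-2/3=\Omega(\sqrt n+n/\sqrt L).$$

In particular $d\ge2$ for large $n$. By (2), $d^2\log m/32\le2n(L+3n)+n$, so $d=O(\sqrt n+n/\sqrt L)$. □

**Theorem 9.** *Fix $0<\beta<1/2$. Let $n$ be sufficiently large and $m\ge n^2$.*

*(a) If $\beta n\le E\le(1-\beta)n$ and $d=\max\{0,n/2-E\}$, then*

$$M(n,m,E)=\Theta\big(n^2+(n+d^2)\log m\big).$$

*The implied constants depend only on $\beta$, and the upper bound is attained in polynomial time.*

*(b) If $\kappa=n/(E+1)\ge5$, then, for absolute constants $c,C>0$,*

$$c\,\kappa^{-2}\,2^{\kappa}n^2\log m\le M(n,m,E)\le C\,\kappa\,2^{\kappa}n^2\log m.$$

**Proof.** (a) For the upper bound there are three cases.

- If $d=0$, use Theorem 7(a) with $k=1$.
- If $d>0$ and $6d+4\le n$, use Theorem 7(b) with $D=6d+4$.
- Otherwise $d=\Omega(n)$. Theorem 7(a) with $k=\lceil1/\beta\rceil$ uses at most $\lceil\beta n\rceil\le E$ equivalence queries and $O(n^2\log m)$ membership queries.

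For the lower bound, apply Theorem 1 with $k=1$ and with $\rho$ the largest power of two not exceeding $\beta n/3$. This gives $\Omega(n^2)$. Theorem 2 gives $\Omega(n\log m)$, which also covers the term $d^2\log m$ when $d<2$. For $d\ge2$, average these two bounds with (2). The term $-E$ is absorbed by $\Omega(n^2)$.

(b) Apply Theorem 7(a) with $k=\lceil\kappa\rceil-1$. It asks at most $E+1$ equivalence queries. If the last of these is reached, its answer must be YES, so a learner that knows $n$ can omit it. The upper bound now follows from (1).

For the lower bound, take $k=\lfloor\kappa\rfloor-3\ge2$, and let $\rho$ be the largest power of two not exceeding $E+1$. Then $k(E+1)+3\rho-1\le n$, $E<2\rho$ and $\rho>n/(2\kappa)$. Theorem 1 gives

$$M(n,m,E)\ge\rho^2(2^{k-3}\log m-2)=\Omega(\kappa^{-2}2^\kappa n^2\log m).\qquad\square$$

## 7. Randomized tests

The adversary of Theorem 1 chooses its rules after seeing the queries, which is legitimate against a deterministic learner. We now show that randomization avoids the factor $\log m$ in the tests. The target is fixed in advance, and counterexamples may depend on the whole past interaction.

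**Theorem 10.** *For every $k\ge1$, there is a randomized learner that always identifies a target with at most $n$ nodes, using hypotheses with at most $n$ nodes. With probability at least $1-2^{-n/(k+1)}$, it asks at most $1+3n/(k+1)$ equivalence queries and*

$$O\big(2^k\log(k+1)\,n^2+n\log m\big)$$

*membership queries. For fixed $k$, it runs in polynomial time.*

**Proof.** Put

$$\varepsilon=2^{-k}/8,\qquad\gamma=\frac1{6(k+2)},\qquad t=\lceil\varepsilon^{-1}\ln(1/\gamma)\rceil.$$

The *distance* between $g$ and $g'$ in a context $(s,r)$ is the probability that $g(z[s,r])\ne g'(z[s,r])$ for a uniformly random $z$. For two given OBDDs, it can be computed in polynomial time by forming their exclusive-or, restricting, and counting satisfying assignments.

Each context keeps a *reference*, namely the last hypothesis that passed a test in that context. Replace Step 4 by the following procedure.

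> Test each context that has no reference, or whose reference is at distance more than $2\varepsilon$ from $h$. A test queries $z[s,r]$ for $t$ fresh uniformly random strings $z$. If $h$ is correct on all of them, it becomes the reference. Otherwise refine with an error and go to Step 2.

Termination, correctness, hypothesis size and polynomial running time follow as before. Fewer than $n$ tests fail, since each failure causes a refinement.

*Bad references are rare.* Call a test *risky* if $h$ and $f$ are at distance more than $\varepsilon$ in its context. Conditioned on the past, a risky test passes with probability at most $(1-\varepsilon)^t\le\gamma$. Call the reference created by such a pass *bad*.

Let $J$ be the number of bad references created, and put $j=\lceil n/(k+1)\rceil$. If $J\ge j$, then at least $j$ of the first $n+j$ risky tests pass. Therefore

$$\Pr[J\ge j]\le\binom{n+j}{j}\gamma^j\le\big(3(k+2)\gamma\big)^j=2^{-j}.$$

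Assume from now on that $J<j$, so that $J<n/(k+1)$.

*Membership queries.* Two successive references of a context are at distance more than $2\varepsilon$, so at least one of them is bad. By Lemma 4, at most $2n^2+2J$ tests pass. The tests thus cost $O(tn^2)$ queries. Closing and refining cost $O(n^2+n\log m)$ more.

*Equivalence queries.* Consider the interval between two successive submitted hypotheses $h$ and $h'$, with access sets $P$ and $P'$. Call it *short* if $|P'|\le|P|+k$. At most $(n-1)/(k+1)$ intervals are not short.

For a short interval, Step 3 ensures that Lemma 5 applies to the table of $h$, with $g=h'$. It gives a context in which $h$ and $h'$ are at distance at least $2^{-k}=8\varepsilon$. Let $R$ and $R'$ be the references of that context at the two submissions. They are within $2\varepsilon$ of $h$ and $h'$ respectively, so they are at distance at least $4\varepsilon$ from each other. Hence they are different, and at least one is bad.

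A bad reference is therefore created or replaced in every short interval. Each bad reference is created once and replaced at most once, so there are at most $2J$ short intervals. The number of equivalence queries is at most

$$1+\frac{n-1}{k+1}+2J\le1+\frac{3n}{k+1}.\qquad\square$$

For example, take $E=\lfloor n/3\rfloor$ and $m=2^n$. Deterministic learners need $\Theta(n^3)$ membership queries by Theorem 9, while $O(n^2)$ suffice with high probability by Theorem 10.

## 8. Conclusions

The bound of $n$ equivalence queries in [11] can be halved while its membership bound is lowered. For deterministic learners and $m\ge n^2$, only a further $\Theta(\sqrt n+n/\sqrt{\log m})$ equivalence queries can be saved within the original membership bound. The reason is that one undiscovered node can be detected with two strings per context, whereas two nodes require logarithmically many. Random tests avoid this cost.

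Two questions remain open: the constant in the second-order term of Theorem 8, and the factor $\kappa^3$ between the bounds of Theorem 9(b). One factor $\kappa$ of the latter comes from the gap in (1).

## Appendix A. Proof of Theorem 2

Put $t=n-2$ and $b=\lfloor m/t\rfloor$. Take $t$ disjoint blocks of $b$ variables, and consider the $b^t$ monotone conjunctions with one variable from each block. Each has size $n$. Let $V$ be the set of those consistent with the answers so far.

Suppose $|V|\ge3\cdot2^t$. Call a variable *heavy* if it occurs in more than a third of the members of $V$. Each block has at most two heavy variables. Starting from $1^m$, set the variables that are not heavy to 0, one at a time. The fraction of $V$ accepting the current string starts at 1, falls by at most $1/3$ at each step, and ends at no more than $2^t/|V|\le1/3$. So some string $e$ is accepted by a fraction between $1/3$ and $2/3$.

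The adversary returns such an $e$ to every equivalence query. Whatever the hypothesis, at least a third of $V$ survives. It answers each membership query with the majority value, so at least half of $V$ survives.

Consider a learner with at most $Q$ membership queries and $E$ equivalence queries. If $b^t2^{-Q}3^{-E}\ge3\cdot2^t$, the adversary can follow this strategy to the end, and more than one target remains. A correct learner therefore has

$$Q>t(\log b-1)-(E+1)\log3.\qquad\square$$
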